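# AVERAGED MULTIPLICATIVE PARAMETERS IN GRADIENT DESCENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the variant of the gradient method GDQN in which each new scalar approximation of the Hessian is averaged with the previous one. We assume that the averaging weights stay in a compact subinterval of $(0,1)$ and that the backtracking parameters satisfy $2\beta(1-\sigma)>1$, as the standard ones do. On a strictly convex quadratic with condition number $\kappa>1$, every run in which the two extreme spectral components of the gradient never vanish then has convergence factor $1-\Theta(1/\kappa)$, and is never superlinear. The constants do not depend on the dimension, the spectrum or the starting point. Near the minimizer, the result extends to uniformly convex $C^2$ functions, for initial data bounded away from degeneracy.

*2020 Mathematics Subject Classification.* 90C30, 65K05.

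*Key words and Phrases.* Gradient descent methods, Barzilai–Borwein step, averaging, backtracking line search, lower bound, convergence rate.

## 1 Introduction

Our subject is the unconstrained problem

$$\min f(x),\quad x\in\mathbb R^n,$$

where $f\in C^2$ and the Hessian of $f$ lies everywhere between two positive multiples of the identity. Let $x^*$ be the minimizer, and write

$$g_k=\nabla f(x_k),\qquad A=\nabla^2f(x^*).$$

The extreme eigenvalues of $A$ are $m<M$, the orthogonal projections onto their eigenspaces are $\Pi_m,\Pi_M$, and $\kappa=M/m$.

The method GDQN of Stanimirović, Miladinović and Djordjević [10] takes the steps

$$x_{k+1}=x_k-t_k\gamma_k^{-1}g_k, \tag{1.1}$$

with $t_k$ found by backtracking. It then measures the curvature along the step by

$$\rho_k=2\gamma_k\frac{\gamma_k[f(x_{k+1})-f(x_k)]+t_k\|g_k\|^2}{t_k^2\|g_k\|^2} \tag{1.2}$$

and sets $\gamma_{k+1}=\rho_k$. At the end of Section 3 of [10], a second update is proposed, without separate analysis:

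$$\gamma_{k+1}=(1-\alpha_k)\gamma_k+\alpha_k\rho_k,\qquad \alpha_k\in(0,1). \tag{1.3}$$

We ask how fast this averaged method can be *at best*. For instance, if one keeps one percent of the old parameter, do favourable spectra or starting points still give the fast convergence known for two-point step sizes?

They do not. Suppose that $0<a\le\alpha_k\le1-\varepsilon<1$ and that the backtracking satisfies condition (3.1) below. We find a constant $\delta>0$, depending only on the parameters of the algorithm, such that

$$1-\frac1{1+\delta(\kappa-1)}\le\liminf_{k\to\infty}\|g_k\|^{1/k}\le\limsup_{k\to\infty}\|g_k\|^{1/k}\le\frac{\kappa-1}{\kappa+1} \tag{1.4}$$

for every quadratic $f$ and every run in which $\Pi_mg_k$ and $\Pi_Mg_k$ never vanish. For $a\ge9/10$ and the standard line search one can take $\delta=\varepsilon^{9/2}/16$.

Section 2 discusses earlier work. Section 3 states the algorithm and reduces it to a recursion on measures. Section 4 proves (1.4) and its local extension to nonquadratic functions. Section 5 gives examples on the size of $\delta$ and on weights that reach $1$.

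## 2 Motivation

For a quadratic function, $\rho_k$ is the Rayleigh quotient of $g_k$. Hence $\alpha_k=t_k=1$ gives the method of Barzilai and Borwein (BB) [2]. For general functions, (1.2) is an interpolation formula of the kind studied by Dai, Yuan and Yuan [5].

On quadratics, BB converges [9], and does so R-linearly [4]. Its speed depends strongly on the data.

- In the plane it is generically R-superlinear [2]. This persists for convex combinations of the two BB steps of the same iteration [3].
- In three dimensions with unequally spaced eigenvalues, Gu [6] finds an open set of starting points with superlinear convergence.
- In every dimension $n\ge4$, Li, Jiang and Hong [7] construct an open set of problems and starting points with only linear convergence.
- Li and Sun [8] exhibit special starting points with factor $(\kappa-1)/(\kappa+1)$. Yang and Yuan [12] prove that this is the worst asymptotic factor.

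The lower bounds in [7, 8, 12] are the results closest to ours. They concern the unaveraged method on selected data. The bound (1.4) holds for every matrix and every nondegenerate run. No such bound holds even for steepest descent with exact line search, whose factor in the plane tends to $0$ as $g_0$ approaches an eigenvector. Smoothing of BB steps has also been used, with a different averaging rule, in stochastic optimization [11].

We use Akaike's representation of gradients by probability measures [1]. The upper bound in (1.4) uses the endpoint inequality of [12, Lemma 3]. The passage to nonquadratic functions follows the usual compactness argument for the persistence of attractors.

The new part is a conflict between two estimates. An averaged parameter can approach one end of the spectrum only gradually, and each step of the approach amplifies the component at the other end. To come within distance $b$ of one end, that component must first have been smaller than any fixed power of $b$. We show, however, that it stays above a fixed power of $b$ as long as the parameters keep distance $b$ from its own end.

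## 3 Averaged gradient descent method

Throughout, $0<\sigma<1/2$, $0<\beta<1$ and

$$\theta:=\frac1{2\beta(1-\sigma)}<1,\qquad \tau:=1-\theta. \tag{3.1}$$

The standard values $\sigma=0.0001$, $\beta=0.8$ of [10] give $\tau>0.37$.

**Algorithm 3.1** The averaged GDQN method.

**Require:** $x_0\in\mathbb R^n$, $\gamma_0>0$ and bounds $0<a\le1-\varepsilon<1$. Set $k=0$.

1. If $g_k=0$, stop.
2. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $f(x_k-t\gamma_k^{-1}g_k)\le f(x_k)-\sigma t\gamma_k^{-1}\|g_k\|^2$.
3. Compute $x_{k+1}$ and $\rho_k$ from (1.1) and (1.2).
4. Choose any $\alpha_k\in[a,1-\varepsilon]$ and compute $\gamma_{k+1}$ from (1.3).
5. Increase $k$ by one and return to Step 1.

The weights may depend on the whole history. Put $P=\lceil51/a\rceil$ and

$$\delta=\begin{cases}\min\{\tau,\ \varepsilon^{9/2}/16\},& a\ge9/10,\\[2pt] a^2\tau\,\varepsilon^{4P}/9,& a<9/10.\end{cases} \tag{3.2}$$

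Write $\omega_k=\gamma_k/t_k$ and $v_k=g_k/\|g_k\|$. Let $f$ be quadratic. A step of length $1/\omega$ passes the test in Step 2 exactly when $\rho_k\le2(1-\sigma)\omega$. If $t_k<1$, then $\omega=\beta\omega_k$ was rejected, so $\omega_k<\theta\rho_k$. Thus

$$v_{k+1}=\frac{(I-A/\omega_k)v_k}{\|(I-A/\omega_k)v_k\|},\qquad \rho_k=v_k^TAv_k,\qquad \gamma_k\le\omega_k\le\max\{\gamma_k,\theta\rho_k\}. \tag{3.3}$$

These relations also hold if Step 2 is replaced by $t_k=1$.

Define the relative distance of $\gamma_k$ from the ends of the spectrum, and the *margin*, by

$$d_k=\frac{\min\{\gamma_k-m,\ M-\gamma_k\}}{M-m},\qquad \chi_k=\min\{d_k,\ \|\Pi_mv_k\|^2,\ \|\Pi_Mv_k\|^2\}.$$

If $\chi_k>0$, then $\rho_k,\omega_k,\gamma_{k+1}\in(m,M)$, and so $\chi_{k+1}>0$.

An *orbit* is any sequence $(v_k,\gamma_k,\omega_k,\alpha_k)$ with unit vectors $v_k$, positive margins and $\alpha_k\in[a,1-\varepsilon]$ that satisfies (1.3) and (3.3). A *forward* orbit is indexed by $k\ge0$. A *complete* orbit is indexed by $k\in\mathbb Z$ and is also required to satisfy $\inf_k\chi_k>0$.

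Terms with margin at least a given positive number range over a compact set, on which (1.3) and (3.3) are closed conditions. Diagonal extraction therefore gives the following fact.

**(C)** Take a sequence of forward orbits whose margins have a common positive lower bound, and move their time origins to indices tending to infinity. Then a subsequence converges termwise to a complete orbit.

We view an orbit from either end of the spectrum, using one of the coordinates

$$\xi=\frac{\lambda-m}{M-m}\qquad\text{or}\qquad \xi=\frac{M-\lambda}{M-m}.$$

Let $y_k,z_k,r_k\in(0,1)$ be the coordinates of $\gamma_k,\omega_k,\rho_k$. Let $\mu_k$ be the probability measure on $[0,1]$ whose mass at the coordinate of an eigenvalue is the squared norm of the corresponding component of $v_k$. In both views,

$$d\mu_{k+1}=\frac{(\xi-z_k)^2}{N_k}\,d\mu_k,\qquad r_k=\int\xi\,d\mu_k,\qquad y_{k+1}=(1-\alpha_k)y_k+\alpha_kr_k, \tag{3.4}$$

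where $N_k=\int(\xi-z_k)^2d\mu_k$. Moreover,

$$z_k\text{ lies between }y_k\text{ and }r_k,\qquad z_k\ge\min\{y_k,\tau\}. \tag{3.5}$$

The last inequality is clear in the first view. In the second, $\omega_k\ne\gamma_k$ implies $\omega_k\le\theta M$, and hence $z_k\ge\tau$.

Finally, put $Z_k=1/\mu_k(\{0\})$ and $\nu_k=Z_k\mu_k$. The measure $\nu_k$ has total mass $Z_k$, has mass $1$ at the origin, and satisfies

$$d\nu_{k+1}=(1-\xi/z_k)^2\,d\nu_k. \tag{3.6}$$

## 4 Convergence of the averaged algorithm

The three lemmas below hold in either view. The first bounds an extreme component from below.

**Lemma 4.1.** *Let $0<b\le\tau$.*

1) *If a forward orbit has $y_k\ge b$ for $0\le k\le T$, then $Z_k\le Z_0b^{-P}$ for these $k$.*

2) *If a complete orbit has $y_k\ge b$ for all $k$, then $Z_k\le b^{-P}$ and $\nu_k((0,2b))=0$ for all $k$.*

*Proof.* By (3.5), $z_k\ge b$ at the indices considered. For $s\ge b$ put

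$$F_k(s)=\nu_k([0,s)),\qquad G_k(s)=(b/s)^PF_k(s).$$

By (3.6),

$$z_k\ge s/2\quad\Longrightarrow\quad G_{k+1}(s)\le G_k(s). \tag{4.1}$$

Call an index $i$ *good* if $r_i\le\frac32y_i$, and *bad* otherwise. At a bad index, $z_i\ge y_i$ and $y_{i+1}\ge(1+a/2)y_i$.

Let $z_k<s/2$, and suppose that there is a last good index $j\le k$. Set $u=\min\{z_j,y_{j+1}\}\ge b$. Both $z_j$ and $y_{j+1}$ lie between $y_j$ and $r_j$, so $r_j\le\frac32u$. Also $u\le y_i\le z_i$ for $j<i\le k$. In particular $h:=s/(2u)>1$. We claim that

$$F_{k+1}(s)\le57\,h^{1+4/a}Z_j. \tag{4.2}$$

From (3.6) we have $F_{k+1}(s)\le(s/z_k)^2F_k(s)$. If $j=k$, this is at most $4h^2Z_j$, and (4.2) follows.

If $j<k$, let $S_i=\int(\xi+u)^{-1}d\nu_i$. Jensen's inequality gives $Z_i\le(r_i+u)S_i$. Since $(1-\xi/z_i)^2\le1+\xi^2/z_i^2$, we obtain

$$S_{i+1}\le S_i+\frac{r_iZ_i}{z_i^2}\le\Big(1+\frac{r_i}{z_i}+\frac{r_i^2}{z_i^2}\Big)S_i,\qquad j\le i<k.$$

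For $i=j$ the factor is at most $19/4$. For $i>j$ put $q=r_i/y_i>3/2$. Then the factor is at most

$$1+q+q^2\le q^4\le(y_{i+1}/y_i)^{4/a},$$

because $y_{i+1}/y_i=1-\alpha_i+\alpha_iq\ge q^{\alpha_i}\ge q^a$. As $S_j\le Z_j/u$, it follows that

$$F_k(s)\le(s+u)S_k\le3h\cdot\tfrac{19}4\,(z_k/u)^{4/a}Z_j.$$

Since $z_k<s/2$ and $4/a>2$, we have $(s/z_k)^2(z_k/u)^{4/a}\le4h^{4/a}$. This proves (4.2).

Markov's inequality and $r_j\le\frac32u$ give $Z_j\le7F_j(7u/4)$. Using $P\ge1+4/a$ and $(8/7)^{51}>798$, we conclude that

$$G_{k+1}(s)\le399\,(7/8)^Ph^{1+4/a-P}\,G_j(7u/4)\le\tfrac12G_j(7u/4). \tag{4.3}$$

1) One case remains: $z_k<s/2$ and all of $0,\dots,k$ are bad. The same computation, started at index $0$ with $u=y_0$, gives $F_{k+1}(s)\le12h^{1+4/a}Z_0$. Since $b/s\le1/(2h)$, this yields $G_{k+1}(s)\le Z_0$. Together with (4.1) and (4.3), induction on $k$ shows that $G_k(s)\le Z_0$ for all $s\ge b$ and $k\le T$. Now let $s\downarrow1$.

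2) The number $K=\sup_{k\in\mathbb Z,\,s\ge b}G_k(s)$ is finite. Good indices occur arbitrarily far in the past, since otherwise $y_i\to0$ as $i\to-\infty$.

Fix $k$ and $s$. If $z_i<s/2$ for some $i<k$, apply (4.3) at the last such index, and then (4.1). This gives $G_k(s)\le K/2$.

Otherwise $s/2\le z_i<1$ for all $i<k$. The mass at a spectral point $\xi\in(0,s)$ has then been multiplied, at every earlier step, by at most $\max\{1-\xi,\ 2\xi/s-1\}^2<1$. The masses are bounded, so this mass is zero. Hence $F_k(s)=1$ and $G_k(s)\le1$.

Thus $K\le\max\{1,K/2\}$, so $K\le1$. Let $s\downarrow1$ to bound $Z_k$. The value $s=2b$ always falls under the second case, which gives the last assertion. □

For weights close to $1$, the exponent $P$ can be replaced by $3$.

**Lemma 4.2.** *Let $a\ge9/10$ and $0<b\le\tau$. If a complete orbit has $y_k\ge b$ for all $k$, then $Z_k\le37b^{-3}$ for all $k$.*

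*Proof.* At index $k$ write

$$E_p=\int_{\xi>0}\xi^{-p}d\nu_k,\qquad h=\frac1{\max\{y_k,z_k\}},\qquad \zeta=\frac1{z_k},\qquad \Phi_k=h^2E_1-\tfrac65hE_2+E_3.$$

A prime denotes the value at index $k+1$. We have

$$E_0=Z_k-1,\qquad E_{-1}=r_kZ_k,\qquad h'r_k\le\tfrac{10}9,\qquad E_p'=E_p-2\zeta E_{p-1}+\zeta^2E_{p-2}.$$

The sequence $\Phi_k$ is bounded. Since $h^2-\frac65h\xi^{-1}+\xi^{-2}\ge\frac{16}{25}h^2$, $h\ge1$ and $\xi\le1$,

$$\Phi_k\ge\tfrac{16}{25}(Z_k-1). \tag{4.4}$$

Suppose that $Z_k\ge14$. Then $E_{-1}\le\frac{14}{13}r_kE_0$, so $h'E_{-1}\le\frac65E_0$. Put $e=E_1/E_2$. The Cauchy–Schwarz inequality gives

$$e\le E_0/E_1\le E_{-1}/E_0,\qquad E_0\ge e^2E_2.$$

Let $X=h'e$, $Y=\zeta e$, $H=he$ and $\varphi(t)=t(\frac65-t)\le\frac9{25}$. Then $X\le\frac65$, so $\varphi(X)\ge0$. Also $H\le Y$. If $H<Y$, then $z_k<y_k$, so $r_k\le z_k$ by (3.5), and therefore $Y\le\frac{14}{13}$.

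In the expansion of $\Phi_{k+1}-\Phi_k$, the terms containing $E_0$ and $E_{-1}$ are

$$\zeta^2h'\big(h'E_{-1}-\tfrac65E_0\big)-2\zeta h'^2E_0\le-2\zeta h'^2e^2E_2.$$

Adding the other terms, we find

$$\frac e{E_2}(\Phi_{k+1}-\Phi_k)\le(2Y-1)\varphi(X)+Y^2-2Y+\varphi(H).$$

If $H=Y$ or $Y\le\frac35$, then $\varphi(H)\le\varphi(Y)$, and the right side is at most $\frac{18}{25}Y-\frac45Y=-\frac2{25}Y$. Otherwise $\frac35<Y\le\frac{14}{13}$, and it is at most $Y(Y-\frac{32}{25})\le-\frac2{25}Y$. Since $\zeta E_2\ge E_0\ge13$, we have shown that

$$Z_k\ge14\quad\Longrightarrow\quad\Phi_{k+1}\le\Phi_k-\tfrac2{25}\zeta E_2\le\Phi_k-1.$$

As $\Phi$ is bounded, each $k$ is preceded by a last index $i<k$ with $Z_i<14$, and $\Phi_k\le\Phi_{i+1}$. By Lemma 4.1, the positive part of the support lies in $[2b,1]$, where $(1-\xi/z_i)^2\le\xi^2/b^2$. In the notation of index $i$,

$$\Phi_{i+1}\le h'^2E_1'+E_3'\le b^{-2}(h'^2E_{-1}+E_1)\le\big(\tfrac{140}9+\tfrac{13}2\big)b^{-3}\le23b^{-3}.$$

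Now (4.4) completes the proof. □

The next estimate goes in the opposite direction.

**Lemma 4.3.** *Let an orbit be defined for $T-J\le k\le T$, where $J\ge2$, and suppose that $w:=3y_T/a\le\varepsilon^J$. Then*

$$\mu_{T-J}(\{1\})\le\frac w3\prod_{j=2}^J(w\varepsilon^{-j})^2.$$

*Proof.* By (3.4), $y_i\le y_{i+1}/\varepsilon$ and $r_i\le y_{i+1}/a$. In particular $\mu_{T-1}(\{1\})\le r_{T-1}\le w/3$.

Let $i=T-j$ with $2\le j\le J$. Each of $y_i,r_i,z_i,r_{i+1}$ is at most $\ell:=w\varepsilon^{-j}/3\le1/3$. The Cauchy–Schwarz inequality gives

$$N_i=z_i^2-z_ir_i+\int\xi(\xi-z_i)\,d\mu_i\le z_i^2+\sqrt{r_ir_{i+1}N_i}.$$

Hence $N_i\le2z_i^2+r_ir_{i+1}\le3\ell^2$, and

$$\mu_i(\{1\})=\frac{N_i}{(1-z_i)^2}\,\mu_{i+1}(\{1\})\le(3\ell)^2\mu_{i+1}(\{1\}).$$

Multiplying these inequalities proves the lemma. □

The mass $\mu_k(\{1\})$ in one view equals $1/Z_k$ in the other, so the estimates can be compared.

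**Proposition 4.1.**

1) *Every forward orbit satisfies $d_k\ge D$ and $\chi_k\ge\chi_0D^P$ for all $k$, where*
$$D=\tfrac19a^2\varepsilon^{4P}\min\{\tau,d_0\}\,\chi_0^{1/P}.$$

2) *Every complete orbit satisfies $d_k\ge\delta$ and $\chi_k\ge\delta^P$ for all $k$.*

*Proof.* The bounds on $\chi_k$ follow from those on $d_k$ by Lemma 4.1, applied in both views.

1) Suppose that $T$ is the first index with $b:=d_T<D$, and choose the view in which $y_T=b$. Since $y_T\ge\varepsilon^Td_0$, we have $T>4P$. Also $w=3b/a\le\varepsilon^{4P}$.

Apply Lemma 4.3 with $J=2P$. Each factor of the product is at most $w$. Lemma 4.1 in the other view now gives

$$\chi_0b^P\le\mu_{T-J}(\{1\})\le(3b/a)^{2P}.$$

Thus $b\ge a^2\chi_0^{1/P}/9\ge D$, a contradiction.

2) Let $b=\inf_kd_k>0$, and suppose that $b<\delta$. Apply Lemma 4.3 at indices $T$ for which $d_T$ approaches $b$, each time in the view with $y_T=d_T$.

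If $a<9/10$, the preceding argument and part 2) of Lemma 4.1 give $b^P\le(3b/a)^{2P}$. This contradicts $b<\delta$.

If $a\ge9/10$, then $3b/a\le10b/3<\varepsilon^4$. Taking $J=4$ and using Lemma 4.2, we get

$$\frac{b^3}{37}\le\frac13\Big(\frac{10b}3\Big)^7\varepsilon^{-18}.$$

Hence $b^4\ge\frac3{37}(\frac3{10})^7\varepsilon^{18}>16^{-4}\varepsilon^{18}$, again a contradiction. □

**Theorem 4.1.** *Let $f$ be quadratic and assume (3.1). Consider a run of Algorithm 3.1, or of its version with $t_k\equiv1$, such that*

$$\Pi_mg_k\ne0\quad\text{and}\quad\Pi_Mg_k\ne0\qquad\text{for all }k. \tag{4.5}$$

*Then (1.4) holds with $\delta$ from (3.2), and*

$$\liminf_{k\to\infty}d_k\ge\delta,\qquad \limsup_{k\to\infty}t_k\gamma_k^{-1}\le\frac1{\delta M}. \tag{4.6}$$

*If $\Pi_mg_0$ and $\Pi_Mg_0$ are nonzero, then (4.5) holds for every $\gamma_0\in(m,M)$. For such $x_0$ and weights fixed in advance, it also holds for all but countably many $\gamma_0>0$.*

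*Proof.* By (4.5), $\rho_k\in(m,M)$. We first show that $\gamma_k$ enters $(m,M)$. If it does not, then by (1.3) it stays on one side of this interval, and is monotone and bounded. Thus $\rho_k-\gamma_k=(\gamma_{k+1}-\gamma_k)/\alpha_k\to0$, and both sequences tend to an endpoint $\lambda\in\{m,M\}$.

Since $\theta<1$, (3.3) gives $\omega_k=\gamma_k$ for large $k$. Let $\lambda'$ be the other endpoint. The positive ratio $\|\Pi_{\lambda'}g_k\|/\|\Pi_\lambda g_k\|$ is then eventually nondecreasing. But $\rho_k\to\lambda$ forces it to tend to $0$, a contradiction.

So a tail of the run is a forward orbit. We discard the earlier terms. By Proposition 4.1, $\inf_k\chi_k>0$. By (C), every limit point of $d_k$ occurs on a complete orbit, and so is at least $\delta$. Since $m+\delta(M-m)\ge\delta M$, this proves (4.6).

Both extreme components are comparable with $\|g_k\|$. Therefore

$$\log\|g_k\|=\sum_{i<k}\log\Big(1-\frac m{\omega_i}\Big)+o(k)=\sum_{i<k}\log\Big(\frac M{\omega_i}-1\Big)+o(k). \tag{4.7}$$

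The first expression and $\liminf\omega_i\ge m+\delta(M-m)$ give the lower bound in (1.4). For the upper bound, average the two expressions with weights $M/(M+m)$ and $m/(M+m)$. As in [12], the weighted arithmetic–geometric mean inequality gives

$$\Big(1-\frac m\omega\Big)^{\frac M{M+m}}\Big(\frac M\omega-1\Big)^{\frac m{M+m}}\le\frac{M-m}{M+m},\qquad m<\omega<M.$$

It remains to verify (4.5) in the stated cases. For $\gamma_0\in(m,M)$ we have $\chi_0>0$, and margins stay positive. In general, an extreme component can disappear only when $\gamma_k/t_k\in\{m,M\}$. Fix $x_0$, the weights and the values $t_0,\dots,t_k$. Then $\gamma_k$ is a rational function of $\gamma_0$. It is nonconstant, since $\gamma_k\ge\varepsilon^k\gamma_0$ for large $\gamma_0$. Each of the countably many choices of $k,t_0,\dots,t_k$ thus excludes only finitely many $\gamma_0$. □

**Remark 4.1.** In any run on a quadratic, only finitely many spectral components can disappear. If at least two survive, Theorem 4.1 applies to a tail of the run, with $m$ and $M$ the extreme surviving eigenvalues. Superlinear convergence therefore requires the gradient to lie exactly in one eigenspace after finitely many steps.

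**Remark 4.2.** If $f$ is quadratic and $\chi_0>0$, Proposition 4.1 also gives a bound at every iteration:

$$\|g_k\|\ge\Big(1-\frac1{1+D(\kappa-1)}\Big)^k\|\Pi_mg_0\|.$$

We now return to general $f$. The quantities $d_k$ and $\chi_k$ are still defined through $A=\nabla^2f(x^*)$.

**Theorem 4.2.** *Let $f$ be as in Section 1 and assume (3.1). For every $\eta>0$ there is a neighbourhood $U$ of $x^*$ such that each run of Algorithm 3.1 with $x_0\in U\setminus\{x^*\}$ and $\chi_0\ge\eta$ is infinite and satisfies (1.4) and (4.6). The same estimates hold for every infinite run, from any starting point, with $\limsup_k\chi_k>0$.*

*Proof.* The quotient (1.2), evaluated at any trial step, lies between the global bounds on the Hessian. So $\gamma_k$ and $\omega_k$ are bounded above, and the test in Step 2 gives $\sum\|g_k\|^2<\infty$. Hence $x_k\to x^*$, and the last assertion follows from the first.

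We may assume that $\eta<\delta^P$. By Proposition 4.1 there is $\eta'>0$ such that all forward orbits with $\chi_0\ge\eta$ have margins at least $\eta'$.

There is also one index $T\ge1$ such that all these orbits satisfy $\chi_T>\eta$. Otherwise, choose for each $T$ an orbit with $\chi_0\ge\eta$ and $\chi_T\le\eta$. Then (C) produces a complete orbit with a margin at most $\eta<\delta^P$, contrary to Proposition 4.1.

For the actual algorithm, continuity of the Hessian gives

$$g_{k+1}=(I-A/\omega_k)g_k+o(\|g_k\|),\qquad \rho_k=v_k^TAv_k+o(1),$$
$$\gamma_k\le\omega_k\le\max\{\gamma_k,\ \theta v_k^TAv_k+o(1)\} \tag{4.8}$$

as $x_k\to x^*$, uniformly for $\gamma_k\in[m,M]$. Here we use that all trial points lie within $\|g_k\|/m$ of $x_k$.

Take any sequence of runs with $x_0\to x^*$ and $\chi_0\ge\eta$. By (4.8) and induction on the step, their first $T$ steps converge along a subsequence to the first $T$ steps of a forward orbit. The normalizations cause no difficulty, since $(I-A/\omega_k)v_k\ne0$ on an orbit. Consequently there is a set $U=\{x: f(x)<f(x^*)+s\}$, $s>0$, such that $x_0\in U\setminus\{x^*\}$ and $\chi_0\ge\eta$ imply

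$$g_i\ne0,\quad \chi_i\ge\eta'/2\quad(0\le i\le T),\qquad \chi_T\ge\eta.$$

The values of $f$ decrease, so the run stays in $U$. Repeating the argument gives $\chi_k\ge\eta'/2$ for all $k$.

By (4.8), limits of shifts of this run are complete orbits, which proves (4.6). The margins are bounded below, and $\omega_k$ stays in a compact subinterval of $(m,M)$. So the error in (4.8) changes the multiplier of each extreme component only by a factor $1+o(1)$. Thus (4.7) holds, and (1.4) follows as before. □

## 5 Examples

Let $f$ be a quadratic in the plane. In the view from $m$, put

$$R_k=\frac{r_k}{1-r_k}=\frac{\|\Pi_Mg_k\|^2}{\|\Pi_mg_k\|^2},\qquad Q_k=\frac{y_k}{1-y_k}.$$

A step with $t_k=1$ gives $R_{k+1}=R_k/Q_k^2$, and the weight $\alpha_k=1$ gives $Q_{k+1}=R_k$. Together these form the classical recurrence of [2].

**Example 5.1.** *The exponent $9/2$ in (3.2) cannot be replaced by a number below $4$.* Take $t_k\equiv1$, put $e=2\varepsilon$, and prescribe the following values.

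| $k$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $Q_k$ | $2e$ | $2e^2$ | $2e^3$ | $4e^4$ |
| $R_k$ | $32e^{10}$ | $8e^8$ | $2e^4$ | $1/(2e^2)$ |

Extend them by $Q_{k+4}=1/Q_k$ and $R_{k+4}=1/R_k$. Then $R_{k+1}=R_k/Q_k^2$ for all $k$. The update (1.3) holds with

$$1-\alpha_k=\frac{y_{k+1}-r_k}{y_k-r_k}.$$

These numbers have period $4$ and are asymptotic to $e,e,e,2e$ as $e\to0$. For small $\varepsilon$, all weights therefore lie in $[9/10,1-\varepsilon]$. This run satisfies

$$\liminf_{k\to\infty} d_k\le64\varepsilon^4,\qquad \lim_{k\to\infty}\|g_k\|^{1/k}\le\Big(1-\frac1{1+64\varepsilon^4(\kappa-1)}\Big)^{1/8}.$$

If $\kappa\le2(1-\sigma)$, every unit step is accepted, so the same run also occurs with backtracking.

The next result shows that the line search alone does not exclude superlinear convergence. It covers GDQN itself and the particular choice $\alpha_k=t_k$ of [10, (3.11)]. That choice falls outside our theorems, because it performs no averaging when $t_k=1$.

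**Proposition 5.1.** *Let $f$ be a quadratic in the plane, assume (3.1), and put $c=2(1-\sigma)$. Let $\kappa>c$ and $m<\gamma_0<M/c$. In Step 4 of Algorithm 3.1 use either $\alpha_k=1$ for all $k$, or $\alpha_k=t_k$ for all $k$. If $R_0$ is finite and large enough, then (4.5) holds and*

$$\|g_k\|\le C\exp(-C'5^{k/L})$$

*for some $C,C',L>0$. For $\alpha_k=1$ one can take $L=5$.*

*Proof.* All $\omega_k$ lie in $(m,M)$, so (4.5) holds. The constants implied by $\asymp$ depend only on $A,\beta,\sigma,\gamma_0$.

Consider an index with $\gamma_k\le\gamma_0$ and $R:=R_k$ large. A step is shortened exactly when $\rho_i>c\gamma_i$, so step $k$ is shortened. A shortened step has $\rho_i/c\le\omega_i\le\theta\rho_i$. While $R_i$ is large, this keeps $\omega_i$ in a compact subinterval of $(m,M)$, and hence $R_{i+1}\asymp R_i$.

If $\alpha_k=1$, the pair $(R_i,Q_i)$ has order $(R,R)$ after this one step.

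If $\alpha_i=t_i$, each shortened step raises $\gamma_i$ by at least $(c-1)m/\kappa$, because $t_i=\gamma_i/\omega_i\ge1/\kappa$. So after a bounded number of steps we reach a first index $j$ with $t_j=1$. There $\gamma_j\ge\rho_j/c$ and $M-\gamma_j\ge(1-\beta)(M-M/c)$, so $Q_j\asymp1$. Step $j$ again produces a pair of order $(R,R)$.

In both cases, the next four steps give the orders

$$(R,R)\to(R^{-1},R)\to(R^{-3},R^{-1})\to(R^{-1},R^{-3})\to(R^5,R^{-1}).$$

Each has $t_i=1$, because either $\gamma_i$ is close to $M$ or $\rho_i$ is close to $m$. We are back in the initial situation, with $R$ replaced by a number of order $R^5$. This cycle has length at most some constant $L$, and exactly $5$ when $\alpha_k=1$.

The first of the four steps multiplies $\|g_i\|$ by $O(R^{-1/2})$, and $f$ never increases. Each cycle therefore multiplies $f-f(x^*)$ by $O(1/R)$. In the $s$-th cycle, $\log R$ is at least a positive multiple of $5^s$. This gives the bound. □

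## 6 Conclusion

Under (3.1), averaging with weights bounded away from $0$ and $1$ changes the asymptotic behaviour of GDQN. On quadratics, every nondegenerate run eventually takes only steps of length $O(1/M)$. Its best and worst cases then both need, asymptotically, on the order of $\kappa$ iterations per digit of accuracy. The same holds for uniformly convex $C^2$ functions under the margin condition of Theorem 4.2. With $\alpha_k=1$ or $\alpha_k=t_k$, the same line search permits superlinear convergence on an open set of planar data.

The constant $\delta$ is small, particularly for $a<9/10$, where we have not tried to optimize it. For variable weights in $[9/10,1-\varepsilon]$, the best exponent of $\varepsilon$ in $\delta$ lies between $4$ and $9/2$. We have not determined it, nor the corresponding exponent for constant weights.
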